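# ESSEEN'S EXPANSION FOR ASYMPTOTICALLY LINEAR FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We find the second-order term of the distribution function of a symmetric statistic of a simple random sample, with no Cramér or nonlattice condition. We assume that the linear part has a bounded moment of order $s>3$ and that the nonlinear part is of second order in a discrete Sobolev norm. Along subsequences, and up to a vanishing shift of phase, the term is a smooth function plus an averaged version of Esseen's sawtooth. The same holds for i.i.d. observations. If the nonlinear part is asymptotically quadratic and its kernel has a bounded moment of order $t>2$, we obtain a necessary and sufficient condition for the one-term Edgeworth expansion. It involves the linear part only. For sampling fractions bounded away from one, this condition also characterizes the validity of the jackknife empirical expansion, and when it fails no estimator is second-order accurate in mean square over suitable random subpopulations.

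## 1. INTRODUCTION

Let $(X_1,\dots,X_N)$ be a random permutation of a population $\mathcal X=\{x_1,\dots,x_N\}$. Its first $n$ terms form a simple random sample, and a symmetric statistic $T$ is a real function of the set $\{X_1,\dots,X_n\}$. Write
$$p=n/N,\qquad q=1-p,\qquad \tau^2=Npq,\qquad n_*=\min\{n,N-n\}.$$
Unless stated otherwise, $\mathbf ET=0$ and $\mathbf ET^2=1$. Let $F$ be the distribution function of $T$, and let
$$T=U_1+U_2+\cdots,\qquad U_j=\sum_{i_1<\dots<i_j\le n}g_j(X_{i_1},\dots,X_{i_j}),$$
be Hoeffding's decomposition. Assume that $\sigma_1^2=\mathbf Eg_1^2(X_1)>0$, and put $\xi=g_1/\sigma_1$. The one-term Edgeworth expansion of Bloznelis and Götze [6] is
$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\,\Phi'''(x),\tag{1.1}$$
where $\alpha=\mathbf E\xi^3(X_1)$ and $\kappa=\sigma_1^{-1}\tau^2\,\mathbf Eg_2(X_1,X_2)\xi(X_1)\xi(X_2)$. Bloznelis [4] substituted jackknife estimators for $\alpha$ and $\kappa$ and proved that the resulting function $\hat G$ approximates $F$ with error $o_P(\tau^{-1})$.

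These results require the characteristic function $\psi(\omega)=\mathbf Ee^{i\omega\xi(X_1)}$ to stay away from one in modulus when $\omega\neq 0$. This often fails for counts, ratings and other discrete survey data. We ask what replaces $G$ in general, exactly when $G$ and $\hat G$ are valid, and whether another estimator can do better when they are not.

For sums, the first question was answered by Esseen [11] in the i.i.d. model and by Babu and Singh [1] for lattice populations. If $\xi$ takes values in $a+h\mathbb Z$ with maximal span $h$, one must add to $G$ the term
$$\tau^{-1}\phi(x)\Delta_h(\tau x-na),\qquad \Delta_h(v)=h\lfloor v/h\rfloor-v+h/2,\qquad \phi=\Phi'.\tag{1.2}$$
For a nonlinear statistic, write
$$\tau T=S+Y,\qquad S=\xi(X_1)+\dots+\xi(X_n).\tag{1.3}$$
The variable $Y$ is typically of the same order as $h$, so it cannot be treated as a small perturbation of the lattice. Under conditions (2.1) and (2.2) below, we show that the sawtooth in (1.2) is averaged over the limiting conditional law of $Y$ given $S/\tau=x$. For asymptotically quadratic $Y$, this average can damp the oscillation but cannot remove it.

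The closest earlier result we know is due to Götze and van Zwet [12]. They found an oscillating term of order $n^{-1/2}$ for the self-normalized sum of variables uniform on $\{-1,0,1\}$. Binomial statistics are treated in [7], and lattice sums of fixed dimension in [3]. The expansions for general nonlinear statistics in [2], [15] and [16] assume a Cramér or nonlattice condition. Zhang and Xia [22] remark that they know of no analogue of (1.2) for $U$-statistics.

Our conditions use finite differences. For a function $V$ of the permutation and $j\le n_*$, let $V^{(j)}$ be its value after $X_j$ and $X_{n+j}$ are interchanged, and put $D^jV=V-V^{(j)}$. For symmetric statistics write
$$\|V\|_D^2=\mathbf E|V|^2+n_*\mathbf E|D^1V|^2,\qquad \delta_j=n_*^{2j-2}\,\mathbf E(D^1\cdots D^jT)^2 .$$

Section 2 states the results and Section 3 contains the proofs.

## 2. RESULTS

We consider a sequence of populations and statistics indexed by $\nu$, with $n_*\to\infty$. The index is usually omitted. There is no restriction on $p$ unless one is stated.

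### 2.1. The general expansion

In this subsection $T$ need not be standardized. The function $\xi$ may be any function on $\mathcal X$ with mean zero and variance one, and $Y$ is defined by (1.3). We assume that
$$\mathbf E|\xi(X_1)|^s=O(1)\quad\text{for some } s>3,\tag{2.1}$$
$$\|Y\|_D=O(1).\tag{2.2}$$
For standardized $T$ and $\xi=g_1/\sigma_1$, condition (2.2) follows from $\delta_2=O(\tau^{-2})$. This is the condition under which van Zwet's bound [21] has order $n^{-1/2}$ in the i.i.d. model; see [8] and [14] for other such bounds.

Since the population changes with $\nu$, we must allow it to be close to a lattice without lying on one. Put
$$\Lambda(\omega)=\tau^2(1-|\psi(\omega)|^2).$$
We call the sequence *nonlattice* if $\Lambda\to\infty$ uniformly on compact subsets of $(0,\infty)$. We say that it has *span* $h=h_\nu$ if $\omega_\nu=2\pi/h_\nu$ tends to some $\omega_0\in(0,\infty)$ and
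$$\Lambda(\omega_\nu)=O(1),\qquad \Lambda\to\infty\ \text{uniformly on compact sets disjoint from }\omega_0\mathbb Z.\tag{2.3}$$
By Lemma 3.1, a sequence that is not nonlattice has a subsequence with a span. A sequence with a span admits a representation
$$\xi(x_j)=a+hk_j+e_j,\qquad k_j\in\mathbb Z,\qquad \sum_je_j=0,\qquad pq\sum_je_j^2=O(1).\tag{2.4}$$
Let $\rho$ be the sum of the $e_j$ over the sample, so that $S\equiv na+\rho \pmod h$. In the nonlattice case put $\rho=0$. Finally, put $L=S/\tau$.

The vectors $(L,Y,\rho)$ are tight. Hence every sequence satisfying (2.1) and (2.2) has a subsequence to which the following theorem applies.

**Theorem 2.1.** *Assume (2.1) and (2.2). Suppose that the sequence is nonlattice or has a span, and that $(L,Y,\rho)$ converges in distribution. Then the limit law has the form $dx\,\mu_x(dy,dr)$, where $\mu_x$ has mass $\phi(x)$ and is weakly continuous in $x$. Define*
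$$G_*(x)=\Phi(x)-\frac{(q-p)\alpha}{6\tau}\Phi'''(x)-\frac1\tau\int y\,\mu_x(dy,dr),$$
$$\Theta(x,v)=\int\Delta_h(v-na-y-r)\,\mu_x(dy,dr),$$
*with $\Theta=0$ in the nonlattice case.*

*(i) There exist $\varepsilon_\nu\to0$ such that, for all $x$,*
$$\Theta(x,\tau x-\varepsilon_\nu)-\varepsilon_\nu\le\tau\big(F(x)-G_*(x)\big)\le\Theta(x,\tau x+\varepsilon_\nu)+\varepsilon_\nu.\tag{2.5}$$
*If $y+r$ has no atoms under any $\mu_x$, then $F(x)=G_*(x)+\tau^{-1}\Theta(x,\tau x)+o(\tau^{-1})$ uniformly in $x$.*

*(ii) In the case of a span, put $c_k(x)=\int e^{ik\omega_0(y+r)}\mu_x(dy,dr)$. For every bounded interval $I$,*
$$\tau^2\int_I(F-G_*)^2dx\to\mathcal R(I):=\sum_{k\ne0}\frac1{k^2\omega_0^2}\int_I|c_k(x)|^2dx.\tag{2.6}$$
*Moreover, $\sup|F-G_*|=o(\tau^{-1})$ if and only if $c_k\equiv0$ for all $k\ne0$.*

The shift of phase in (2.5) cannot be omitted in general. At a jump of (1.2), adding an arbitrarily small constant to $Y$ changes $F$ by an amount of order $\tau^{-1}$.

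*Remark 2.1.* The theorem and its proof also apply to i.i.d. observations $X_1,\dots,X_{2n}$, with $p=0$, $q=1$ and $\tau^2=n_*=n$.

### 2.2. When the Edgeworth expansion is valid

We return to standardized $T$ and $\xi=g_1/\sigma_1$, and assume that
$$\sigma_1^{-t}\tau^{2t}\,\mathbf E|g_2(X_1,X_2)|^t=O(1)\quad\text{for some }t>2,\qquad \delta_3\to0.\tag{2.7}$$
The oscillating term can now be computed. Define two vectors in $\mathbb R^N$ and a matrix with zero diagonal by
$$\mathbf u_j=\frac{\xi(x_j)}{\sqrt N},\qquad \mathbf e_j=\sqrt{pq}\,e_j\,\mathbb I_{|e_j|\le\tau^{-1/2}},\qquad B_{ij}=\frac{\tau^3g_2(x_i,x_j)}{2N}.$$
Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^N$, and put $\Gamma_x=\Gamma+(x-\langle\mathbf u,\Gamma\rangle)\mathbf u$. Let $I_1,\dots,I_N$ be independent Bernoulli$(p)$ variables, independent of $\Gamma$. Write
$$J=\sum_{|e_j|>\tau^{-1/2}}(I_j-p)e_j,\qquad W(x)=\langle B\Gamma_x,\Gamma_x\rangle+\langle\mathbf e,\Gamma_x\rangle+J .$$
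If $\xi$ takes values in $a+h\mathbb Z$, only the first term of $W(x)$ is present.

**Theorem 2.2.** *Assume (2.1) and (2.7).*

*(i) If the sequence has a span, then (2.5) holds with $G$ in place of $G_*$ and with*
$$\Theta(x,v)=\phi(x)\,\mathbf E\Delta_h\big(v-na-W(x)\big).\tag{2.8}$$

*(ii) We have $\sup|F-G|=o(\tau^{-1})$ if and only if*
$$\mathbf Ee^{i\omega S}\to0\quad\text{uniformly on compact subsets of }(0,\infty).\tag{2.9}$$
*If $\delta_2=o(n^{-1/3})$, then (2.9) is also necessary and sufficient for $\sup|F-\hat G|=o_P(\tau^{-1})$. This condition on $\delta_2$ holds whenever $\limsup p<1$.*

*(iii) Every nonlattice sequence satisfies (2.9). The converse holds if $p$ is bounded away from $1/2$.*

Thus, under (2.1) and (2.7), the Edgeworth expansion is valid for $T$ exactly when it is valid for the linear part of $T$. Criteria like (2.9) are familiar for sums of independent variables; see [9]. Compared with Theorems 2.1 and 2.2 of [4], the condition on $\psi$ is replaced by a necessary one, and $\delta_3=o(\tau^{-1})$ is relaxed to $\delta_3\to0$.

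*Remark 2.2.* The fraction $1/2$ is a real exception. Let $N=2n$, and let $\xi$ standardize a population consisting of the numbers $2^{-1},\dots,2^{-l}$ and of equally many zeros and ones, where $l$ is even and tends to infinity slowly. This sequence has a span. But $J$ is asymptotically uniform on an interval of length $h$, so the oscillation vanishes and (2.9) holds.

**Corollary 2.1.** *Let $T$ be a standardized $U$-statistic of i.i.d. observations, with a fixed distribution and a fixed square integrable kernel of degree $d\ge2$. Let $H_1,H_2$ be the first two canonical projections of the kernel, and assume that $0<\mathbf E|H_1|^s<\infty$ for some $s>3$. Put $\xi=H_1/\|H_1\|_2$ and $K=(d-1)H_2/\|H_1\|_2$.*

*Then $\sup|F-G|=o(n^{-1/2})$ if and only if $\xi(X_1)$ has a nonlattice distribution. If $\xi(X_1)\in a+h\mathbb Z$ with maximal span $h$, then (2.5) holds with $G$ in place of $G_*$ and*
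$$\Theta(x,v)=\phi(x)\,\mathbf E\Big(\Delta_h\big(v-na-\tfrac12\mathcal W_2(K)\big)\,\Big|\,\mathcal W_1(\xi)=x\Big),$$
*where $\mathcal W_1$ and $\mathcal W_2$ are the single and double Wiener–Itô integrals.*

The sufficiency in the corollary is known; see [15] for degree two.

### 2.3. Studentized statistics

Let $T_{(i)}$ be the value of $T$ at $\{X_1,\dots,X_{n+1}\}\setminus\{X_i\}$, and let $\overline T$ be the mean of these values. The jackknife variance estimator of [4] is $\hat\sigma^2=q\sum_i(T_{(i)}-\overline T)^2$. Put $F^{\rm st}(x)=\mathbf P\{T\le x\hat\sigma\}$. Its formal expansion (see [5]) is
$$G^{\rm st}(x)=G(x)+\tau^{-1}(q\alpha/2+\kappa)x^2\phi(x).$$
Define $\mathbf m\in\mathbb R^N$ by $\mathbf m_j=q(\xi^2(x_j)-1)/(2\sqrt N)+2(B\mathbf u)_j$.

**Theorem 2.3.** *Assume (2.1) with $s>4$, (2.7) with $t\ge4$, and $\delta_3=o(\tau^{-1})$. Let $I$ be a bounded interval of positive length.*

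*If the sequence has a span, then $\tau(F^{\rm st}-G^{\rm st})$ satisfies the bounds (2.5) on $I$, where $\Theta$ is given by (2.8) with $W(x)$ replaced by $W(x)-x\langle\mathbf m,\Gamma_x\rangle$. With or without a span, $\sup_I|F^{\rm st}-G^{\rm st}|=o(\tau^{-1})$ if and only if (2.9) holds.*

*Remark 2.3.* Consider the sample mean, with span $h$ and $\xi\in a+h\mathbb Z$. Put $\gamma=q^2(\mathbf E\xi^4-1-\alpha^2)$. If $\liminf\gamma>0$, then for fixed $x\ne0$,
$$F^{\rm st}(x)=G^{\rm st}(x)+\frac{h\phi(x)}{\tau}\sum_{k\ge1}\frac{e^{-\pi^2k^2\gamma x^2/(2h^2)}}{\pi k}\,\sin\frac{2\pi k(\tau x-na+q\alpha x^2/2)}{h}+o(\tau^{-1}).$$
We have $\gamma=0$ exactly for two-valued populations. So Studentization leaves the oscillation undamped for binary data and otherwise damps it by a Gaussian factor.

### 2.4. A lower bound for all estimators

Singh [19] showed that the bootstrap does not reproduce (1.2). The next theorem shows that, in the following local sense, no estimator reproduces the oscillating term.

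Let $\mathcal X'$ be a uniformly chosen $N'$-subset of $\mathcal X$. Let $F_{\mathcal X'}$ be the distribution function of $T$ under sampling from $\mathcal X'$, standardized by the corresponding mean and variance. An estimator $\tilde F$ observes a simple random sample of size $n_1$ from $\mathcal X'$. It may also use $\mathcal X$, $T$ and $N'$.

**Theorem 2.4.** *Let $T$ be standardized and satisfy the conditions of Theorem 2.1 with a span. Assume that $p\to p_0<1$, $n_1=O(n)$ and $\limsup n_1/N<1$. Then there exist $N'$ with $n/N'-p\to0$ such that, for every sequence of estimators and every bounded interval $I$,*
$$\liminf\ \tau^2\,\mathbf E\int_I(\tilde F-F_{\mathcal X'})^2dx\ge\mathcal R(I).$$

Under (2.7), $\mathcal R(I)$ is the limit in probability of $\tau^2\int_I(\hat G-F)^2dx$. The lower bound therefore equals the error of the empirical Edgeworth expansion at $\mathcal X$ itself.

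If (2.1) and (2.7) hold, $\limsup p<1$ and (2.9) fails, then the theorem applies along a subsequence on which $\mathcal R(I)>0$ for every $I$ of positive length. We do not treat the lower bound for $p\to1$.

## 3. PROOFS

By $c$ and $C$ we denote positive constants independent of $\nu$. Write $[x]_j=x(x-1)\cdots(x-j+1)$, and note that $\tau^2\le n_*\le2\tau^2$.

We use two identities from [6] (see also Lemma 3.1A of [4]):
$$\mathbf EU_j^2=\frac{\binom nj\binom{N-n}j}{\binom{N-j}j}\,\mathbf Eg_j^2,\qquad \mathbf E(D^1\cdots D^iT)^2=2^i\sum_{j=i}^{n_*}\frac{[j]_i[N-j+1]_i}{[n]_i[N-n]_i}\,\mathbf EU_j^2.\tag{3.1}$$
They give $\delta_i\asymp n_*^{i-2}\sum_{j\ge i}j^i\mathbf EU_j^2$ and $\|\sum_{j\ge i}U_j\|_D^2\asymp\sum_{j\ge i}j\,\mathbf EU_j^2$. Now
$$Y=(\tau\sigma_1-1)S+\tau(U_2+U_3+\cdots).$$
Hence $\delta_2=O(\tau^{-2})$ implies $\tau\sigma_1=1+O(\tau^{-2})$ and (2.2). Likewise, (2.7) implies $\delta_2=O(\tau^{-2})$ and $\|Y-\tau U_2\|_D\to0$.

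Let $U_j(l)$ be the sum of $g_j$ over the $j$-subsets of $\{X_1,\dots,X_l\}$. By symmetry,
$$\mathbf E\big(U_j(n)\,\big|\,\{X_1,\dots,X_l\}\big)=\frac{[n]_j}{[l]_j}\,U_j(l),\qquad l\ge n.\tag{3.2}$$

Apply Theorem 4 of [13] to the sample or to its complement. It shows that the absolute moments of order at least one of a centered sample sum are at most those of a sum of $n_*$ i.i.d. terms. We may therefore use the inequalities of Rosenthal and of von Bahr and Esseen.

### 3.1. Auxiliary lemmas

Throughout this subsection we assume (2.1).

**Lemma 3.1.** *The function $\sqrt\Lambda$ is even and subadditive, and there is $c_0>0$ such that $\Lambda(\omega)\ge\tau^2\omega^2/2$ for $|\omega|\le c_0$. If $\omega_*$ minimizes $\Lambda$ on a closed interval of length at most $c_0$, then on that interval*
$$\Lambda(\omega)\ge\tau^2(\omega-\omega_*)^2/8.\tag{3.3}$$
*A sequence that is not nonlattice has a subsequence with a span. A sequence with a span admits (2.4).*

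*Proof.* For i.i.d. copies $\xi,\xi'$ we have $\Lambda(\omega)=2\tau^2\mathbf E\sin^2(\omega(\xi-\xi')/2)$. The first assertions follow from Minkowski's inequality and Taylor's formula. Then $\sqrt{\Lambda(\omega-\omega_*)}\le2\sqrt{\Lambda(\omega)}$ gives (3.3).

Call $\omega>0$ resonant if, along some subsequence, $\Lambda$ is bounded at points tending to $\omega$. If the sequence is not nonlattice, resonant numbers exist, and their infimum $\bar\omega$ is at least $c_0$. Choose a resonant $\omega_0<2\bar\omega$ and pass to its subsequence. If (2.3) failed, some $\omega\notin\omega_0\mathbb Z$ would be resonant along a further subsequence. By subadditivity, its distance from $\omega_0\mathbb Z$ would be resonant too. This distance is at most $\omega_0/2<\bar\omega$, a contradiction.

Finally, write $\psi(\omega_\nu)=|\psi(\omega_\nu)|e^{i\omega_\nu a}$ and choose $k_j$ so that $|e_j|\le h/2$. Then
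$$1-|\psi(\omega_\nu)|=N^{-1}\sum_j(1-\cos\omega_\nu e_j)\ge cN^{-1}\sum_je_j^2 .$$
Moving the mean of the $e_j$ into $a$ gives (2.4). ∎

Put $d_j=\xi(X_j)-\xi(X_{n+j})$. For a function $0\le w\le1$ we have $\mathbf Ew(d_1)w(d_2)\le(1+C/N)(\mathbf Ew(d_1))^2$. Therefore
$$\mathbf{Var}\sum_{j\le l}w(d_j)\le C\,\mathbf E\sum_{j\le l}w(d_j),\qquad l\le n_*.\tag{3.4}$$
Since $\mathbf Ed_1^2\ge2$ and $\mathbf E|d_1|^3\le C$, the mean of $\min\{|d_1|,1\}$ is bounded away from zero. So for small $c$ the event
$$\mathcal E=\Big\{\sum_{j\le n_*}\min\{|d_j|,1\}\ge cn_*\Big\}$$
has probability $1-O(\tau^{-2})$.

For $0<\varepsilon\le1$, let $V_\varepsilon$ be the average of $V$ over the group generated by the interchanges with $j\le\lceil\varepsilon n_*\rceil$.

The next lemma controls a statistic on events whose probability is as small as $\tau^{-1}$. Its proof is a weighted form of the concentration argument of Stein's method; cf. [8].

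**Lemma 3.2.** *Let $I$ be an interval of length $\ell\ge1$, put $A=\mathcal E\cap\{S\in I\}$, and let $V$ be a symmetric statistic with $\|V\|_D\le C$. Then*
$$\mathbf P(A)\le C\ell/\tau,\qquad \mathbf P(A,\ |V|>R)\le CR^{-3/2}\ell/\tau\quad(R\ge1).\tag{3.5}$$
*If also $|V|\le C$ and $\varepsilon n_*\ge1$, then*
$$\mathbf E|V-V_\varepsilon|\,\mathbb I_A\le C\varepsilon^{1/4}\ell/\tau.\tag{3.6}$$

*Proof.* Let $g'$ be the indicator of the $1$-neighbourhood of $I$, with $|g|\le2\ell$, and put $\eta_j=\operatorname{sign}d_j$. Then
$$\eta_jD^jg(S)\ge\min\{|d_j|,1\}\,\mathbb I_{S\in I}.$$
The $j$-th interchange preserves $\mathcal E$ and reverses $\eta_j$. So for every function $H\ge0$ of the permutation,
$$cn_*\mathbf EH\mathbb I_A\le\sum_j\mathbf E\,\mathbb I_{\mathcal E}H\eta_jD^jg(S)=\sum_j\mathbf E\,\mathbb I_{\mathcal E}\,\eta_jg(S)(2H-D^jH).$$
Given the unordered pairs $\{X_j,X_{n+j}\}$, the $\eta_j$ are independent and symmetric. Hence $\|\sum\eta_j\|_4\le C\tau$, and
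$$\mathbf EH\mathbb I_A\le\frac{C\ell}{\tau}\Big(\|H\|_{4/3}+\tau\max_j\mathbf E|D^jH|\Big).$$

The choice $H=1$ gives the first bound. For the second, take $H=\min\{1,(2|V|/R-1)_+\}$. Since $\mathbf P\{H\ne0\}\le CR^{-2}$, we have $\|H\|_{4/3}\le CR^{-3/2}$. By Cauchy–Schwarz, $\mathbf E|D^jH|\le CR^{-2}/\tau$.

For (3.6), take $H=|V-V_\varepsilon|^2$. The Efron–Stein inequality on the group gives $\mathbf EH\le C\varepsilon$. Since $D^j$ commutes with the averaging,
$$\mathbf E|D^jH|\le2\|V-V_\varepsilon\|_2\|D^jV\|_2\le C\varepsilon^{1/2}/\tau .$$
Thus $\mathbf EH\mathbb I_A\le C\varepsilon^{1/2}\ell/\tau$, and Cauchy–Schwarz completes the proof. ∎

**Lemma 3.3.** *If $|V|\le C$, then $|\mathbf Ee^{i\omega S}V_\varepsilon|\le C/(1+\varepsilon\Lambda(\omega))$.*

*Proof.* The average of $e^{i\omega S}$ over the group has modulus
$$\prod_j|\cos(\omega d_j/2)|\le\exp\Big\{-\tfrac12\sum_j\sin^2(\omega d_j/2)\Big\},$$
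where $j\le\lceil\varepsilon n_*\rceil$. The last sum has mean at least $\varepsilon\Lambda(\omega)/2$. Apply (3.4) and Chebyshev's inequality. ∎

Fix a small $c_1\le c_0/2$. Let $\chi_0$ be a distribution function with a symmetric Schwartz density whose Fourier transform vanishes outside $[-c_1,c_1]$. Put $G_0=\Phi-(q-p)\alpha\Phi'''/(6\tau)$.

**Lemma 3.4.** *The variable $L$ is asymptotically standard normal, and $\mathbf E\chi_0(\tau x-S)=G_0(x)+o(\tau^{-1})$ uniformly in $x$.*

*Proof.* We may assume $s\le4$. By the formula of Erdős and Rényi [10], $\mathbf Ee^{i\lambda L}=Q(\lambda)/Q(0)$, where
$$Q(\lambda)=\int_{-\pi\tau}^{\pi\tau}\prod_{j=1}^N\big(qe^{-ipy_j}+pe^{iqy_j}\big)\,d\theta,\qquad y_j=\frac{\theta+\lambda\xi(x_j)}\tau .$$
The product has modulus at most $\exp\{-\tau^2(1-\operatorname{Re}e^{i\theta/\tau}\psi(\lambda/\tau))\}$. For $|\omega|\le c_1$ we have $1/2\le|\psi(\omega)|\le1-\omega^2/4$ and $|\arg\psi(\omega)|\le C\omega^2$. So the modulus is at most $e^{-c(\theta^2+\lambda^2)}$ for $|\lambda|\le c_1\tau$.

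For $|\theta|,|\lambda|\le\log\tau$ we have $\max_jpqy_j^2\to0$. The logarithm of the $j$-th factor is then $-pqy_j^2/2-ipq(q-p)y_j^3/6+O(pq|y_j|^s)$, and the product equals
$$e^{-(\theta^2+\lambda^2)/2}\Big(1-\frac{i(q-p)}{6\tau}(\theta^3+3\theta\lambda^2+\alpha\lambda^3)\Big)+O(\tau^{-1-c}).$$
The terms odd in $\theta$ integrate to zero. Hence $\mathbf Ee^{i\lambda L}-\int e^{i\lambda x}dG_0(x)=O(\tau^{-1-c})$ uniformly for $|\lambda|\le c_1\tau$. In the i.i.d. model the same bound follows by expanding $\psi^n(\lambda/\tau)$.

The difference is also $O(\lambda^2)$, so its absolute value has integral $o(\tau^{-1})$ against $d\lambda/|\lambda|$ over this range. Apply Fourier inversion. Smoothing changes $G_0$ by only $O(\tau^{-2})$, because $\chi_0$ is symmetric. ∎

### 3.2. Proof of Theorem 2.1

For a function $\Psi(v,y)$ put
$$\|\Psi\|_*=\sum_{l\in\mathbb Z}\sup\{|\Psi(v,y)|:\ l\le v\le l+1,\ y\in\mathbb R\}.$$
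Let $V=f(Y,\rho)$, where $f$ is bounded and Lipschitz. By (2.2) and (2.4), $\|V\|_D=O(1)$. Summing (3.6) over unit intervals gives, for any function $g(v)$,
$$\tau\,\mathbf E|g(S-\tau x)|\,|V-V_\varepsilon|\le C(\varepsilon^{1/4}+\tau^{-1})\|g\|_*.\tag{3.7}$$
Let $\phi_b$ be the $N(0,b^2)$ density. The choice $g(v)=\tau^{-1}\phi_b(v/\tau)$ yields
$$\sup_x\mathbf E\phi_b(x-L)|V-V_\varepsilon|\le C\varepsilon^{1/4}+o(1),\tag{3.8}$$
where $C$ does not depend on $b$.

*Step 1: the measures $\mu_x$.* We have
$$\mathbf E\phi_b(x-L)V_\varepsilon=\frac1{2\pi}\int e^{-i\lambda x-b^2\lambda^2/2}\,\mathbf Ee^{i\lambda L}V_\varepsilon\,d\lambda .$$
By Lemmas 3.1 and 3.3, the last expectation is at most $C/(1+\varepsilon\lambda^2)$ in modulus for $|\lambda|\le c_0\tau$.

Let $(Z,Y_0,\rho_0)$ be the limit of $(L,Y,\rho)$. Then $\mathbf E\phi_b(x-L)V$ converges, uniformly in $x$, to $f_b(x)=\mathbf E\phi_b(x-Z)f(Y_0,\rho_0)$. By (3.8),
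$$\sup|f_b-f_{b'}|\le C\varepsilon^{1/4}+C\int\frac{|e^{-b^2\lambda^2/2}-e^{-b'^2\lambda^2/2}|}{1+\varepsilon\lambda^2}\,d\lambda .$$
Hence $f_b$ converges uniformly as $b\to0$. By (3.5),
$$\mathbf E\phi_b(x-Z)\,\mathbb I_{|Y_0|+|\rho_0|>R}\le CR^{-3/2}.$$
So the limit of $f_b(x)$ is $\int f\,d\mu_x$ for a weakly continuous family of measures satisfying
$$\mu_x\{|y|+|r|>R\}\le CR^{-3/2}.\tag{3.9}$$
By construction, $dx\,\mu_x$ is the law of $(Z,Y_0,\rho_0)$. The mass of $\mu_x$ is $\phi(x)$ by Lemma 3.4.

*Step 2: a joint local limit theorem.* In the case of a span put $\mathcal I\Psi(v,y)=h\sum_l\Psi(v+lh,y)$. In the nonlattice case put $\mathcal I\Psi(v,y)=\int\Psi(v',y)\,dv'$. We prove that
$$\tau\,\mathbf E\Psi(S-\tau x,Y)=\int\mathcal I\Psi(na+r-\tau x,y)\,\mu_x(dy,dr)+o(1)\tag{3.10}$$
uniformly in $x$, first for $\Psi=g(v)f(y)$. Here $f$ is bounded and Lipschitz, and $g(v)=(2\pi)^{-1}\int\hat g(\omega)e^{i\omega v}d\omega$ with $\hat g$ smooth and compactly supported. The use of such test functions is classical; see [20].

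Put $V=f(Y)$. By (3.7), replacing $V$ by $V_\varepsilon$ on the left costs $C\varepsilon^{1/4}+o(1)$. The result is
$$\frac\tau{2\pi}\int\hat g(\omega)e^{-i\omega\tau x}\,\mathbf Ee^{i\omega S}V_\varepsilon\,d\omega.\tag{3.11}$$
Consider the windows $|\omega-k\omega_\nu|\le R/\tau$, with only $k=0$ in the nonlattice case. Boundedly many of them meet the support of $\hat g$. By Lemma 3.1,
$$\sqrt{\Lambda(k\omega_\nu+\lambda/\tau)}\ge|\lambda|/\sqrt2-C|k|,\qquad|\lambda|\le c_0\tau.\tag{3.12}$$
Combine this with (2.3) or with the nonlattice condition. For large $R$ and then large $\nu$, we get $\Lambda\ge cR^2$ on the rest of the support.

Cover the support by intervals of length $c_0$ and use (3.3) on each. By Lemma 3.3, the part of (3.11) outside the windows is at most
$$C\int\frac{d\lambda}{1+c\varepsilon\max\{R^2,\lambda^2\}}\le\frac C{\varepsilon R}.$$
Since $S\equiv na+\rho\pmod h$, the $k$-th window contributes
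$$\hat g(k\omega_\nu)e^{ik\omega_\nu(na-\tau x)}\,\frac1{2\pi}\int_{-R}^Re^{-i\lambda x}\,\mathbf Ee^{i\lambda L+ik\omega_\nu\rho}V_\varepsilon\,d\lambda+o(1).$$
By (3.12) and Lemma 3.3, the integrand is bounded by $C_\varepsilon/(1+\lambda^2)$ for $|\lambda|\le c_0\tau$. We may therefore insert the factor $e^{-b^2\lambda^2/2}$ and integrate over $\mathbb R$. The upper limit in $\nu$ of the resulting error tends to zero as $R\to\infty$ and $b\to0$.

The new integral, divided by $2\pi$, is $\mathbf E\phi_b(x-L)e^{ik\omega_\nu\rho}V_\varepsilon$. By (3.8) we can restore $V$ at the cost $C\varepsilon^{1/4}+o(1)$. Let $\nu\to\infty$, then $R\to\infty$ and $b\to0$, and finally $\varepsilon\to0$. By Step 1, the left side of (3.10) equals
$$\sum_k\hat g(k\omega_\nu)\int e^{ik\omega_\nu(na+r-\tau x)}f(y)\,\mu_x(dy,dr)+o(1)$$
uniformly in $x$. Poisson's summation formula gives (3.10).

*Step 3: the distribution function.* Let $\chi$ be a Lipschitz distribution function concentrated on $[-1,1]$. We extend (3.10) to
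$$\Psi(v,y)=\chi(-v-y)-\chi_0(-v).$$
This function satisfies $|\Psi|\le\mathbb I_{|v|\le|y|+1}+|\chi_0(-v)-\mathbb I_{v\le0}|$.

Multiply $\Psi$ by a Lipschitz cutoff in $y$ that equals one on $[-R,R]$ and vanishes outside $[-2R,2R]$. Apply (3.5) and (3.9) on the ranges $2^jR<|y|\le2^{j+1}R$. Each side of (3.10) changes by at most $CR^{-1/2}+o(1)$.

The truncated function is Lipschitz and decreases rapidly in $v$. It is therefore a limit in $\|\cdot\|_*$ of finite sums of the products in Step 2: interpolate linearly in $y$ and convolve in $v$ with a dilate of $\chi_0'$. Both sides of (3.10) are bounded by $C\|\Psi\|_*$, so the extension follows.

To compute $\mathcal I\Psi$, use the identity
$$h\sum_l\big(\mathbb I_{lh\le v_1}-\mathbb I_{lh\le v_2}\big)=v_1-v_2+\Delta_h(v_1)-\Delta_h(v_2).$$
Let $\zeta$ and $\zeta_0$ have distribution functions $\chi$ and $\chi_0$. Take $v_1=\tau x-na-r-y-\zeta$ and $v_2=\tau x-na-r-\zeta_0$, and average. The variable $\zeta_0$ has mean zero. It is uniform modulo $h$ because $\omega_\nu>c_1$. Together with Lemma 3.4, we obtain
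$$\tau\big(\mathbf E\chi(\tau x-\tau T)-G_*(x)\big)=\mathbf E\big(\Theta(x,\tau x-\zeta)-\zeta\phi(x)\big)+o(1)$$
uniformly in $x$. The same formula holds in the nonlattice case, where $\mathcal I\Psi=-y-\mathbf E\zeta$.

The function $v+\Delta_h(v)$ is nondecreasing, and hence so is $v\phi(x)+\Theta(x,v)$. Take $\zeta$ uniform on $[-\varepsilon,0]$ to bound $F$ from above, and uniform on $[0,\varepsilon]$ to bound it from below. Letting $\varepsilon\to0$ slowly proves (2.5).

Suppose that $y+r$ has no atoms. Weak continuity, (3.9) and the decay of $\phi$ show that the $\mu_x$-measure of $\{y+r\in v+h\mathbb Z+[-\varepsilon_\nu,\varepsilon_\nu]\}$ tends to zero uniformly in $x$ and $v$. The shift of phase can then be dropped. This proves (i).

*Step 4: proof of (ii).* Given $\varepsilon>0$, choose trigonometric polynomials $P^-,P^+$ of period one, bounded by one, such that $\int_0^1(P^+-P^-)\le\varepsilon$ and
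$$P^-(v)\le\Delta_1(v')\le P^+(v)$$
whenever $|v-v'|$ is small enough. Define $\Theta^\pm$ as $\Theta$, with $hP^\pm(\cdot/h)$ in place of $\Delta_h$. By (2.5), $\tau(F-G_*)$ lies between $\Theta^-(x,\tau x)$ and $\Theta^+(x,\tau x)$, up to $o(1)$. Also, uniformly in $x$,
$$\Theta^\pm(x,\tau x)=h\sum_k\hat P^\pm(k)\,\overline{c_k(x)}\,e^{ik\omega_\nu(\tau x-na)}+o(1).$$
By the Riemann–Lebesgue lemma, the integral of $\Theta^+-\Theta^-$ over $I$ is at most $C\varepsilon+o(1)$. The integral of $(\Theta^+)^2$ is $h^2\sum_k|\hat P^+(k)|^2\int_I|c_k|^2+o(1)$.

The function $\Delta_1$ has mean zero and Fourier coefficients $(2\pi ik)^{-1}$ for $k\neq0$. Letting $\varepsilon\to0$ gives (2.6) and the necessity in the last assertion. If $c_k\equiv0$ for all $k\ne0$, then $|\Theta^\pm|\le C\varepsilon+o(1)$, which gives the sufficiency. ∎

### 3.3. Proofs of Theorems 2.2 and 2.3 and Corollary 2.1

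In the nonlattice case put $e_j=0$.

**Lemma 3.5.** *Assume (2.1) and (2.7). Let $m$ be a centered function on $\mathcal X$ with a bounded moment of some order greater than two. Put $M=\tau^{-1}\sum_{i\le n}m(X_i)$ and $\mathbf m_j=m(x_j)/\sqrt N$. Then the difference of the characteristic functions of*
$$(L,\ Y,\ \rho,\ M)\qquad\text{and}\qquad\big(\langle\mathbf u,\Gamma\rangle,\ \langle B\Gamma,\Gamma\rangle,\ \langle\mathbf e,\Gamma\rangle+J,\ \langle\mathbf m,\Gamma\rangle\big)$$
*tends to zero pointwise.*

*Proof.* Replace $Y$ by $\tau U_2$. Then replace $n$ in the four sums by an independent binomial $(N,p)$ variable $n'$. Since $n'-n=o_P(n_*)$, formulas (3.1) and (3.2) show that each sum changes by $o_P(1)$.

The new sample has independent inclusion indicators $I_j$. Put $z_j=(I_j-p)/\sqrt{pq}$. The linear kernels are centered and $g_2$ has zero row sums, so the new vector is exactly
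$$\big(\langle\mathbf u,z\rangle,\ \langle Bz,z\rangle,\ \langle\mathbf e,z\rangle+J,\ \langle\mathbf m,z\rangle\big).$$
The indices with $|e_j|>\tau^{-1/2}$ form a fraction $O(\tau^{-1})$ of all indices. By Hölder's inequality, the terms containing them in the first, second and fourth coordinates have variance $o(1)$. This is also true with $\Gamma$ in place of $z$. Discard these terms, so that $J$ is independent of everything else.

Now replace the remaining $z_j$ by $\Gamma_j$ one at a time, as in Rotar's invariance principle [17]. Fix a linear combination of the four coordinates, and let $\partial_j$ be its coefficient of the $j$-th variable at the time of replacement. The total error is at most
$$C\sum_j\mathbf E\min\{|z_j\partial_j|^2,|z_j\partial_j|^3\},$$
plus the same sum with $\Gamma_j$ in place of $z_j$.

The part of $\partial_j$ coming from $\mathbf e$ contributes at most $C(pq)^{-1/2}\sum|\mathbf e_j|^3\le C\tau^{-1/2}$. For the remaining part $\partial_j'$, choose $r\in(2,3]$ no larger than any of the available moment orders. We have $\mathbf E|z_j|^r\le(pq)^{1-r/2}$, and Rosenthal's inequality gives
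$$\sum_j\mathbf E|\partial_j'|^r\le CN^{1-r/2}+C(pq)^{1-r/2}N^{2-r}\le CN^{1-r/2}.$$
This part therefore contributes $O(\tau^{2-r})$. ∎

We also need the following bound for a real polynomial $P$ of degree at most two in Gaussian variables:
$$|\mathbf Ee^{iP}|\ge\exp\{-\tfrac12\mathbf{Var}P\}.\tag{3.13}$$
After diagonalization it suffices to consider $P=b_2Z^2+b_1Z$. The modulus is then $(1+4b_2^2)^{-1/4}\exp\{-b_1^2/(2+8b_2^2)\}$, which is at least $\exp\{-b_2^2-b_1^2/2\}$.

*Proof of Theorem 2.2.* It suffices to argue along subsequences that are nonlattice or have a span, and on which $(L,Y,\rho)$, $J$ and $\kappa$ converge. Let $J_0$ be the limit of $J$.

The norms $|\mathbf e|$ and $(\sum B_{ij}^2)^{1/2}$ are bounded. Hence the laws of
$$\big(\langle B\Gamma_x,\Gamma_x\rangle,\ \langle\mathbf e,\Gamma_x\rangle+J\big)$$
are locally equicontinuous in $x$ and have locally bounded second moments. By Lemma 3.5, they converge to $\mu_x/\phi(x)$ locally uniformly in the Prokhorov metric. Since $\operatorname{tr}B=0$,
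$$\mathbf E\langle B\Gamma_x,\Gamma_x\rangle=(x^2-1)\langle B\mathbf u,\mathbf u\rangle,\qquad\langle B\mathbf u,\mathbf u\rangle=\kappa/2+o(1).$$
Thus $\sup|G_*-G|=o(\tau^{-1})$.

Because $v+\Delta_h(v)$ is nondecreasing, a Prokhorov error $o(1)$ can be absorbed into $\varepsilon_\nu$ in (2.5). For large $|x|$, both versions of $\Theta$ are bounded by $h\phi(x)/2$. This proves (i).

Along a nonlattice subsequence, $G$ is valid by Theorem 2.1, and (2.9) holds by Lemma 3.3. Along a subsequence with a span, (3.13) gives
$$e^{-Ck^2(1+x^2)}\,|\mathbf Ee^{ik\omega_0J_0}|\le|c_k(x)|/\phi(x)\le|\mathbf Ee^{ik\omega_0J_0}|.\tag{3.14}$$
By Theorem 2.1(ii), $G$ is then valid if and only if
$$\mathbf Ee^{ik\omega_0J_0}=0\quad\text{for all }k\ne0.\tag{3.15}$$

By Lemma 3.3, (2.3) and (3.12), condition (2.9) can fail only at points $\omega=k\omega_\nu+\lambda/\tau$ with $k\ge1$ and $\lambda$ bounded. At such points Lemma 3.5 gives
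$$|\mathbf Ee^{i\omega S}|=|\mathbf Ee^{ik\omega_0J_0}|\exp\{-|k\omega_0\mathbf e+\lambda\mathbf u|^2/2\}+o(1).$$
So (2.9) is also equivalent to (3.15).

Lemmas 2.2 and 2.3 of [4] show that the jackknife estimators of $\alpha$ and $\kappa$ are consistent under (2.1), (2.7) and $\delta_2=o(n^{-1/3})$. Then $\sup|\hat G-G|=o_P(\tau^{-1})$. Since $\delta_2=O(\tau^{-2})$, the condition on $\delta_2$ holds when $\limsup p<1$. This proves (ii).

Finally, suppose that $p$ is bounded away from $1/2$ and that a subsequence has a span. Along it,
$$|\mathbf Ee^{i\omega_0J}|^2=\prod_{|e_j|>\tau^{-1/2}}\big(1-4pq\sin^2(\omega_0e_j/2)\big)\ge\exp\Big\{-Cpq\sum e_j^2\Big\}\ge c.$$
Hence (3.15) fails, which proves (iii). ∎

*Proof of Corollary 2.1.* Hoeffding's decomposition gives (2.2) and $Y=n^{-1}\sum_{i<j}K(X_i,X_j)+o_P(1)$. By the limit theorem for canonical $U$-statistics [18], $(L,Y)$ converges to $(\mathcal W_1(\xi),\mathcal W_2(K)/2)$.

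Apply Theorem 2.1 and Remark 2.1 with $\rho=0$. Given $\mathcal W_1(\xi)=x$, the limit of $Y$ is a Gaussian polynomial of degree at most two with mean $(x^2-1)\lim\kappa/2$. Hence $G_*=G+o(n^{-1/2})$. In the lattice case no $c_k$ vanishes, by (3.13). ∎

*Proof of Theorem 2.3.* Put $K=\tau^3g_2$ and
$$\bar K(x_j)=N^{-1}\sum_{i\ne j}\xi(x_i)K(x_i,x_j),\qquad m=q(\xi^2-1)/2+\bar K .$$
The function $m$ is centered and has a bounded moment of order $r=\min\{s/2,4\}>2$. It corresponds to the vector $\mathbf m$ of the theorem. Call $V$ negligible if $\mathbf P\{|V|>\varepsilon/\tau\}=o(\tau^{-1})$ for every $\varepsilon>0$. We claim that $\hat\sigma-1-M/\tau$ is negligible.

The estimator $\hat\sigma$ is a seminorm of the statistic, and $\mathbf E\hat\sigma^2=\tau^2\mathbf E(D^1T)^2/2$. By (3.1), discarding $U_3+U_4+\cdots$ changes $\hat\sigma$ by a variable with second moment $O(\delta_3\tau^{-2})=o(\tau^{-3})$, which is negligible.

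For the remaining statistic, put $K_i=\sum_{j\le n+1,\,j\ne i}K(X_i,X_j)$ and $y_i=\sigma_1\xi(X_i)+\tau^{-3}K_i$. With sums over $i\le n+1$,
$$\hat\sigma^2=q\sigma_1^2\sum\xi^2(X_i)+2q\sigma_1\tau^{-3}\sum\xi(X_i)K_i+q\tau^{-6}\sum K_i^2-\frac q{n+1}\Big(\sum y_i\Big)^2 .$$
Recall that $nq=\tau^2$ and $\tau\sigma_1=1+O(\tau^{-2})$. We treat the four terms in turn.

1. The first term is $1+q\tau^{-2}\sum_{i\le n}(\xi^2(X_i)-1)$, up to $O(\tau^{-2})$ in $L^2$.
2. The second sum is a centered $U$-statistic with kernel $(\xi(x)+\xi(x'))K(x,x')$, which is bounded in $L^2$. Its linear part is $nN(N-2)^{-1}\sum\bar K(X_i)$, and by (3.1) its quadratic part is $O(\tau^2)$ in $L^2$. So the second term is $2\tau^{-2}\sum_{i\le n}\bar K(X_i)$, up to $O(\tau^{-2})$ in $L^2$.
3. By Rosenthal's inequality, $\|K_i\|_4\le C\tau$. So the third term is $O(\tau^{-2})$ in $L^2$.
4. We have $\sum y_i=U_1(n+1)+2U_2(n+1)$. The first summand is bounded in $L^4$ and the second is $O(\tau^{-1})$ in $L^2$. So the fourth term is negligible.

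Thus $\hat\sigma^2-1-2M/\tau$ is negligible. The variable $M^2/\tau^2$ is negligible too, because $\mathbf E|M|^r\le C$. The claim follows from $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$.

Now take any $x_\nu\in I$, and pass to a subsequence as in the proof of Theorem 2.2 on which $x_\nu$ and $(L,Y,\rho,M)$ converge. By the claim, up to $o(\tau^{-1})$ the value $F^{\rm st}(x_\nu)$ lies between the two probabilities
$$\mathbf P\{S+Y-x_\nu M\le\tau x_\nu\pm\varepsilon\}.$$
Apply Theorem 2.1 with $Y-x_\nu M$ in place of $Y$, and identify the conditional law by Lemma 3.5 as before. Since $\langle\mathbf m,\mathbf u\rangle=q\alpha/2+\kappa+o(1)$, the smooth part is $G^{\rm st}(x_\nu)+o(\tau^{-1})$. This proves the bounds uniformly on $I$, with $\Theta=0$ in the nonlattice case.

The laws of $W(x)-x\langle\mathbf m,\Gamma_x\rangle$ are equicontinuous on $I$, so along a further subsequence they converge uniformly. Step 4 and (3.14) apply to their limits. Validity on $I$ is therefore equivalent to (3.15), and hence to (2.9). ∎

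### 3.4. Proof of Theorem 2.4

For $l\le N'$ put $\varrho(l)=l(N-N')/(N'(N-l))$. By (3.1) and (3.2), every function $V$ of a sample of size $l$ from $\mathcal X'$ satisfies
$$\mathbf{Var}\,\mathbf E(V|\mathcal X')\le\varrho(l)\,\mathbf{Var}V.\tag{3.16}$$
By duality, the same bound holds when a function of $\mathcal X'$ is conditioned on the sample. Hence, for every function $A$ of $\mathcal X'$ and every estimator $\tilde A$,
$$\mathbf E|\tilde A-A|^2\ge(1-\varrho(n_1))\,\mathbf{Var}A.\tag{3.17}$$

*Choice of $N'$.* Write $\varrho=\varrho(n)$, $p'=n/N'$ and $\tau'^2=N'(N-N')/N$. Then $p'=p+q\varrho$ and $\tau'p'=\tau\sqrt\varrho$. We choose $N'$ so that
$$\varrho\to0,\qquad\varrho^{1/2}\tau'^{1/3}\to0,\qquad\tau'^2\big(1-|\psi(k\omega_\nu p')|^2\big)\to\infty\quad(k\ne0).\tag{3.18}$$

If $p_0=0$, take $\varrho\asymp n^{-2/3}$. Then $\tau'^2\le N'\le Cn^{5/3}$, which gives the second condition. Since $p'\to0$, the third expression is at least $c\tau^2\varrho$ by Lemma 3.1.

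If $p_0>0$, take $N'=N-l$ with $n^{0.7}\le l\le2n^{0.7}$. Then $\varrho\asymp n^{-0.3}$ and $\tau'^2\asymp n^{0.7}$, so the first two conditions hold. For each $1\le k\le\log n$, the points $k\omega_\nu n/(N-l)$ are at least $c/n$ apart and lie in an interval of length $o(1)$. All but $O(n^{0.68})$ of them are at distance at least $n^{-0.32}$ from a minimizer of $\Lambda$ on this interval. Some $l$ has this property for all these $k$ at once. For that $l$, (3.3) bounds the third expression below by $cn^{0.06}$.

In both cases $n_1\le N'$ for large $\nu$, and $\varrho(n_1)\to0$.

*Mean and variance in the subpopulation.* Let $\theta'$ and $\sigma'^2$ be the mean and variance of $T$ given $\mathcal X'$. By (3.16), $\theta'=o_P(1)$ and
$$\tau\theta'=p'\sum_{x\in\mathcal X'}\xi(x)+o_P(1).$$
Apply Lemma 3.3 to a sample of size $N'$, with $V=1$ and $\varepsilon=1$. By (3.18),
$$\mathbf Ee^{-ik\omega_\nu\tau\theta'}\to0,\qquad k\ne0.\tag{3.19}$$

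By the von Bahr–Esseen inequality with exponent $3/2$, the variance of $\xi$ over $\mathcal X'$ is $1+O_P(\tau'^{4/3}/N')$. This is $1+o_P(\tau^{-1})$, because $\tau\tau'^{4/3}/N'=q\varrho^{1/2}\tau'^{1/3}$. The product $LY$ has a bounded moment of order $6/5$, so truncation and (3.16) give $\mathbf{Cov}(L,Y|\mathcal X')=\mathbf ELY+o_P(1)$. Consequently,
$$\sigma'=\bar\sigma+o_P(\tau^{-1})\quad\text{for some nonrandom }\bar\sigma\to1.\tag{3.20}$$

*Fourier coefficients.* For $k\ne0$ and a smooth real function $g$ supported in the interior of $I$, put
$$A=\tau\int F_{\mathcal X'}(x)g(x)e^{ik\omega_\nu\tau\bar\sigma x}dx .$$
Integrating by parts, uniformly in $\mathcal X'$,
$$A=\frac i{k\omega_0}\int g(x)e^{ik\omega_\nu\tau\bar\sigma x}dF_{\mathcal X'}(x)+o(1).$$
In particular, $A$ is bounded. By (3.20) and then (3.16), the last integral equals
$$e^{-ik\omega_\nu\tau\theta'}\,\mathbf Eg(T)e^{ik\omega_\nu\tau T}+o_P(1).$$
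Since $\tau T\equiv na+Y+\rho\pmod h$, the modulus of this expectation tends to $|\int gc_k\,dx|$. By (3.19),
$$\mathbf{Var}A\to(k\omega_0)^{-2}\Big|\int gc_k\,dx\Big|^2 .$$

Take an orthonormal basis $f_1,f_2,\dots$ of $L^2(I)$ consisting of such functions $g$, and fix $R$. The functions $f_l(x)e^{ik\omega_\nu\tau\bar\sigma x}$ with $l\le R$ and $0<|k|\le R$ have a Gram matrix tending to the identity. Bessel's inequality and (3.17) give
$$\liminf\ \tau^2\,\mathbf E\int_I(\tilde F-F_{\mathcal X'})^2dx\ge\sum_{0<|k|\le R}\frac1{k^2\omega_0^2}\sum_{l\le R}\Big|\int f_lc_k\,dx\Big|^2 .$$
As $R\to\infty$, the right side tends to $\mathcal R(I)$. ∎
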